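\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\D}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\title{Which observation times identify a discrete-time Markov chain?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite Markov chain is observed at times whose gaps may depend on the last observed state, so that no power of its transition matrix need be fully observable. With at least four states, and unless every step is observed, we show that almost every chain is identified if and only if the gaps have no common divisor and at least one state has two possible gaps. We also characterize the schedules that identify every nonsingular chain, and the forecast horizons that are identified for every chain. A single linear program gives stable recovery in all these cases, without matrix roots, logarithms or embeddability.
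\end{abstract}

\section{Introduction}

Patients, machines and banknotes are often modeled by Markov chains, but they are rarely observed at every step. The time until the next observation commonly depends on the last one. A patient found ill is recalled after three months, and a healthy one after a year. Gr\"uger, Kay and Schumacher \cite{GKS} call this the doctor's care scheme and show that it leaves the usual likelihood valid. Whether that likelihood determines the transition matrix $P$ is a separate question, and it is the subject of this paper.

Our starting point is the model of Aurouet and Patilea \cite{AP}, in which the law of the gap may depend on the last observed state and on covariates. They estimate $P^\ell$ for several gaps $\ell$, take a regularized principal root of each estimate, and average. This requires all the rows of a same power to be observable. Moreover, the principal root of $P^\ell$ equals $P$ only when the spectrum of $P$ lies in the sector $|\arg\lambda|<\pi/\ell$. Searching among other roots is difficult: stochastic roots need not be unique \cite{HL}, and deciding whether a stochastic square root exists is NP-complete \cite{BC}.

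Unequal spacing has long been known to help in choosing between roots \cite{SS}. In the simplest case, a nonsingular matrix is determined by its powers with coprime exponents, by B\'ezout's identity. Identification under periodic and random observation patterns is discussed in \cite{MSW}, and unrecorded gaps are treated in \cite{BDER} using known zeros of $P$. For likelihood and Bayesian computations with incomplete sequences, see \cite{CS,PFB}. The work closest to our inverse problem is that of K\"ummerle, Maggioni and Tang \cite{KMT}, who recover a matrix from randomly sampled entries of its powers. They treat the list of powers as the unknown of a low-rank completion problem, and prove local convergence of a nonconvex algorithm under incoherence conditions. We know of no global identification criterion for a given state-dependent schedule.

We give such criteria at three levels. Let $L_i$ be the set of gaps that can follow an observation of state $i$.
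\begin{enumerate}
\item \emph{Almost every chain.} Suppose that there are at least four states and that some gap exceeds one. Almost every $P$ is identified if and only if the gaps have greatest common divisor one and some $L_i$ has at least two elements (Theorem \ref{th:generic}). Thus randomizing the gap at a single state can suffice, while no deterministic schedule does.
\item \emph{Every nonsingular chain.} Given gap sets identify every nonsingular $P$, whatever the number of states, if and only if they share a nonzero residue modulo every $q\ge2$ (Theorem \ref{th:nonsing}).
\item \emph{Every chain.} The horizons $t$ at which a row of $P^t$ is always identified form an explicit arithmetic closure of the gap sets. At these horizons, errors in the observable rows are amplified by at most $t$, whatever the chain and the number of states (Theorem \ref{th:all}). This is the same factor as for a chain observed at every step.
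\end{enumerate}
All the positive statements are attained by one linear program (Theorem \ref{th:est}). In particular, with at least four states, whenever a schedule identifies almost every chain, it does so through linear equations.

Some of our tools are classical. The rank condition of Section \ref{sec:lin} is modeled on the observability test of Hautus \cite{Ha}. Building a second solution by exchanging eigenpairs comes from the theory of matrix polynomials \cite{GLR}. When all states have the same gap set, our closure is that of Arf \cite{Arf}, and the algebra behind that case of Theorem \ref{th:all} is that of Isbell's zigzags \cite{Is} and of the strict closure of Zariski and Lipman \cite{Li}.

Section \ref{sec:meth} describes the model and the linear equations, and Section \ref{sec:est} the estimator. The main results are stated in Section \ref{sec:th} and illustrated in Section \ref{sec:ex}. All proofs are in the Appendix.

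\section{Methodology}\label{sec:meth}

\subsection{Markov chains with state-dependent gaps}

Let $X$ be a homogeneous Markov chain on $\mathcal S=\{1,\dots,S\}$, $S\ge2$, with transition matrix $P$. Independent paths are observed at times $0=\theta_0<\theta_1<\cdots$, at least twice each. Write $Y_k=X_{\theta_k}$ and $\tau_{k+1}=\theta_{k+1}-\theta_k$.

\begin{assumption}\label{as}
Every state has positive probability at time $0$. There are distributions $\pi_i$ with finite supports $L_i\subset\{1,2,\dots\}$ such that, given the observations up to $Y_k=i$, the pair $(\tau_{k+1},Y_{k+1})$ equals $(\ell,j)$ with probability $\pi_i(\ell)(P^\ell)_{ij}$.
\end{assumption}

This is the factorization obtained in \cite[Section 2.1]{AP}, at a fixed value of the covariates. If the supports are infinite, our positive results apply to any finite subsets of them.

The \emph{schedule} is $\D=\{(i,\ell):i\in\mathcal S,\ \ell\in L_i\}$, and $\overline L$ is its largest gap. It is \emph{deterministic} if each $L_i$ is a singleton $\{\ell_i\}$. The law of the data depends on $P$ through, and determines, the rows
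\[
A_{i\ell}=e_i^\top P^\ell,\qquad \Phi(P)=(A_{i\ell})_{(i,\ell)\in\D},
\]
where $e_i$ is the $i$th coordinate vector. We call $P$ \emph{identified} if no other stochastic matrix $Q$ satisfies $\Phi(Q)=\Phi(P)$.

The norm $\|\cdot\|$ is the largest absolute row sum, which for a row vector is the $\ell_1$ norm. We set
\[
d(P,Q)=\max_{(i,\ell)\in\D}\|e_i^\top(P^\ell-Q^\ell)\|.
\]
A matrix is \emph{positive} if all its entries are. The words ``almost every'' refer to Lebesgue measure on the polytope of stochastic matrices under consideration.

\subsection{Linear equations in place of matrix roots}\label{sec:lin}

Fix an integer $T\ge\overline L$ and put $R_0=I$. By the Chapman--Kolmogorov identity, the matrices $R_k=P^k$ satisfy
\begin{equation}\label{eq:lin}
e_i^\top R_{k+\ell}=A_{i\ell}R_k,\qquad (i,\ell)\in\D,\quad 0\le k\le T-\ell .
\end{equation}
We regard $R_1,\dots,R_T$ as unrelated unknowns and stack them in a $TS\times S$ matrix $R$. Then \eqref{eq:lin} is a linear system $\mathcal C R=\mathcal B$. The matrices $\mathcal C$ and $\mathcal B$ are affine functions of $\Phi(P)$, and so are observable.

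To see when this system has only one solution, let
\[
h_\ell(x,y)=\sum_{j=0}^{\ell-1}x^{\ell-1-j}y^j,\qquad\text{so that}\quad (x-y)h_\ell(x,y)=x^\ell-y^\ell .
\]
Let $H_P(y)$ be the $|\D|\times S$ matrix with rows $e_i^\top h_\ell(P,y)$, $(i,\ell)\in\D$. We call $P$ \emph{regular for the schedule}, or simply \emph{regular}, if $H_P(y)$ has rank $S$ for every $y\in\CC$. These definitions make sense for any complex matrix $P$.

\begin{proposition}\label{pr:lin}
Let $T\ge(S+1)\overline L$. A complex matrix $P$ is regular if and only if $\mathcal C$ has full column rank. In particular, a regular stochastic matrix is identified, and it is given by the first $S$ rows of $(\mathcal C^\top\mathcal C)^{-1}\mathcal C^\top\mathcal B$.
\end{proposition}

For a regular stochastic $P$, let $\kappa(P)$ be the norm of the first $S$ rows of $(\mathcal C^\top\mathcal C)^{-1}\mathcal C^\top$. The function $\kappa$ is continuous on the set of regular stochastic matrices.

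\section{Estimation}\label{sec:est}

We solve an empirical version of \eqref{eq:lin} over stochastic matrices. This constraint will give guarantees even when $P$ is not regular.

\begin{algo}\label{algo}
Choose $T\ge(S+1)\overline L$, at least as large as the horizons of interest.
\begin{enumerate}
\item[(S1)] For $(i,\ell)\in\D$, compute an estimate $\widehat A_{i\ell}$ of $A_{i\ell}$. An example is the empirical distribution of the states reached from $i$ after a gap $\ell$.
\item[(S2)] With $R_0=I$, find stochastic matrices $\widehat R_1,\dots,\widehat R_T$ minimizing
\[
\max_{(i,\ell)\in\D}\ \max_{0\le k\le T-\ell}\ \|e_i^\top R_{k+\ell}-\widehat A_{i\ell}R_k\| .
\]
\item[(S3)] Estimate $P$ by $\widehat P=\widehat R_1$, and $P^t$ by $\widehat R_t$.
\end{enumerate}
\end{algo}

Step (S2) is a linear program of size polynomial in $S$ and $T$. It always has a solution and needs no starting value. Our results hold for any minimizer.

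\begin{remark}
With covariates, the algorithm is run at each covariate value $z$ of interest. The recursive kernel averages of \cite{AP} are computed row by row, so they can be used in (S1).
\end{remark}

\section{Theoretical grounds}\label{sec:th}

\subsection{Identification of almost every chain}

If $\overline L=1$, then $P$ is observed directly. Otherwise the decisive condition is
\begin{equation}\label{eq:C}
\gcd\Big(\bigcup_{i}L_i\Big)=1\qquad\text{and}\qquad |L_i|\ge2\ \text{ for at least one state } i .
\end{equation}

\begin{theorem}\label{th:generic}
Let $\overline L\ge2$.
\begin{enumerate}
\item[(a)] If \eqref{eq:C} holds, all stochastic matrices outside a proper algebraic subset are regular. In particular, almost every chain is identified.
\item[(b)] If \eqref{eq:C} fails and $S\ge4$, there is a nonempty open set of positive stochastic matrices none of which is identified.
\end{enumerate}
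\end{theorem}

In (a), the sets $L_i$ may be pairwise disjoint, and each may have a common divisor of its own. A deterministic schedule gives $S$ rows, and thus as many equations as unknowns. The theorem says that this is never enough, whereas any $S+1$ rows are enough if they cover all states and their gaps have no common divisor.

\begin{remark}
Under \eqref{eq:C}, $\exp(G)$ is also regular for almost every generator $G$, because the exponential is analytic and is a local diffeomorphism at $0$. Part (b) needs some restriction on $S$, since a two-state chain is determined by its cube. We do not settle (b) for $S=3$.
\end{remark}

Many models forbid some transitions, and so lie in a null set. When the gap is random at every state, the conclusion of (a) persists for all irreducible patterns with positive diagonal.

\begin{theorem}\label{th:zeros}
Suppose that $\gcd(\bigcup_iL_i)=1$ and that $|L_i|\ge2$ for all $i$. Let $\mathcal G$ be a strongly connected directed graph on $\mathcal S$ with a loop at each vertex. Then almost every stochastic matrix supported on $\mathcal G$ is regular.
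\end{theorem}

Such a matrix is identified among all stochastic matrices, so $\mathcal G$ need not be known.

\subsection{Identification of every chain}

We now look for guarantees with no exceptional set and for any number of states. Fix finite nonempty gap sets $\LL_1,\dots,\LL_r$. A \emph{typed state space} is a finite state space in which each state $i$ has a type $a\in\{1,\dots,r\}$, and $L_i=\LL_a$.

Let $(\Gamma_1,\dots,\Gamma_r)$ be the smallest family of subsets of $\NN=\{0,1,\dots\}$ such that $\Gamma_a\supset\LL_a\cup\{0\}$ and, with $\Gamma=\bigcap_a\Gamma_a$,
\begin{equation}\label{eq:rule}
u\in\Gamma_a,\quad v,w\in\Gamma,\quad w\le\min(u,v)\qquad\Longrightarrow\qquad u+v-w\in\Gamma_a .
\end{equation}
For $r=1$ this is the Arf closure of the gaps. Section \ref{app:all} gives a procedure that decides in $t$ rounds whether $t\in\Gamma_a$.

\begin{theorem}\label{th:all}
Fix a type $a$ and a horizon $t\ge1$.
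\begin{enumerate}
\item[(a)] If $t\in\Gamma_a$, then on every typed state space, for all stochastic $P,Q$ and all states $i$ of type $a$,
\[
\|e_i^\top(P^t-Q^t)\|\le t\,d(P,Q).
\]
\item[(b)] If $t\notin\Gamma_a$, then on every typed state space with at least $(t+1)(t+4)$ states of each type, there are positive stochastic $P,Q$ with $d(P,Q)=0$ and $e_i^\top P^t\ne e_i^\top Q^t$ for some $i$ of type $a$.
\end{enumerate}
\end{theorem}

The factor $t$ cannot be improved in general. With all gaps equal to one, it is approached by $P=I$ and a chain $Q$ that leaves one state with small probability. For the one-step matrix we obtain the following criterion.

\begin{theorem}\label{th:nonsing}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] For every integer $q\ge2$, some nonzero residue class modulo $q$ meets all of $\LL_1,\dots,\LL_r$.
\item[(ii)] The set $\Gamma$ contains two consecutive integers $m$ and $m+1$.
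\item[(iii)] On every typed state space, every nonsingular stochastic matrix is identified.
\end{enumerate}
In that case, $\|P-Q\|\le(2m+1)\|P^{-m}\|\,d(P,Q)$ for all stochastic $P,Q$ with $P$ nonsingular.
\end{theorem}

The first half of \eqref{eq:C} is statement (i) with ``all of'' replaced by ``one of''.

\subsection{Convergence rates of the estimator}

Let $\varepsilon=\max_{(i,\ell)\in\D}\|\widehat A_{i\ell}-A_{i\ell}\|$. The next bounds are deterministic, and do not require $\varepsilon$ to be small.

\begin{theorem}\label{th:est}
The output of Algorithm \ref{algo} has the following properties.
\begin{enumerate}
\item[(a)] If $P$ is regular, then $\|\widehat P-P\|\le2\kappa(P)\varepsilon$.
\item[(b)] If $P$ is nonsingular and $m,m+1\in\Gamma\cap[0,T]$, then $\|\widehat P-P\|\le(4m+2)\|P^{-m}\|\varepsilon$.
\item[(c)] For every $P$, every $t\in\Gamma_a\cap[1,T]$ and every $i$ of type $a$, $\|e_i^\top(\widehat R_t-P^t)\|\le2t\varepsilon$.
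\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Fix $\LL_1,\dots,\LL_r$, a type $a$ and $t\ge1$. Suppose that there are at least $(t+1)(t+4)$ states of each type, and that $n\ge S$ independent transitions are observed for each $(i,\ell)\in\D$. Consider the minimax risk, over all stochastic $P$, of estimating the rows of type $a$ of $P^t$ in the norm $\|\cdot\|$. If $t\notin\Gamma_a$, it does not tend to zero as $n\to\infty$. If $t\in\Gamma_a$, it is of order $\sqrt{S/n}$, with constants depending only on $t$ and $\overline L$, and $\widehat R_t$ attains this order.
\end{corollary}

\begin{remark}
With covariates, suppose that $\sup_z\varepsilon(z)=O_{\mathbb P}(\rho_N)$ for $N$ paths. Then the error in (c) has the same uniform rate, with no further condition on $P(z)$. So does $\|\widehat P(z)-P(z)\|$ if $P(z)$ stays in a compact set of regular matrices or, in case (b), of nonsingular matrices. For $p$ continuous covariates, \cite[Corollary 2]{AP} gives $\rho_N=N^{-2/(p+4)}\sqrt{\log N}$ away from the boundary, under the smoothness and positivity conditions stated there.
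\end{remark}

\section{Examples}\label{sec:ex}

The table applies the results to schedules with two types. The third column assumes $S\ge4$, with both types present. The fourth refers to statement (iii) of Theorem \ref{th:nonsing}.

\begin{center}
\small
\begin{tabular}{llccl}
\hline
$\LL_1$ & $\LL_2$ & almost every $P$ & every nonsingular $P$ & $\Gamma$\\
\hline
$\{3\}$ & $\{13\}$ & no & no & $\{0\}$\\
$\{3\}$ & $\{12,13\}$ & yes & no & $\{0\}$\\
$\{6,7\}$ & $\{7,8\}$ & yes & no & $7\NN$\\
$\{6,7\}$ & $\{6,13\}$ & yes & yes & $\{0,6\}\cup[12,\infty)$\\
$\{7,30\}$ & $\{7,30\}$ & yes & yes & $\{0,7,14,21,28,30,32\}\cup[34,\infty)$\\
\hline
\end{tabular}
\end{center}

In the second line no power of $P$ is fully observable, yet almost every $P$ is a rational function of the observable rows. In the last line, weekly and monthly gaps determine $P^t$ for every chain and every $t\ge34$. Products of $P^7$ and $P^{30}$ cover all horizons only from $174$ on.

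For a comparison with principal roots, let both states of
\[
P=\begin{pmatrix}1/4&3/4\\3/4&1/4\end{pmatrix}
\]
have gap set $\{2,3\}$. The principal square root of $P^2$ has diagonal entries $3/4$, and $P^3$ has no real logarithm. Theorem \ref{th:est}(b), with $m=2$, gives $\|\widehat P-P\|\le40\varepsilon$.

\section{Conclusions}

What a state-dependent schedule reveals about a Markov chain can be read from the arithmetic of its gaps, and can be recovered by linear programming. For almost every chain, it is enough that the gaps have no common divisor and that one of them is random. Guarantees for every chain require gaps shared by all types of states. If there is no shared gap, then $\Gamma_a=\LL_a\cup\{0\}$, and only the observed rows are always identified.

The constants in Theorem \ref{th:est}(a) and (b) can be large, for instance when the gaps are long compared with the mixing time. We have not studied how to choose a schedule that makes them small, nor the numerical behavior of the estimator.

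\appendix
\section{Appendix}

\subsection{Facts on the matrices $H_P(y)$}\label{app:facts}

For $x\neq0$, we have $h_\ell(x,y)=0$ if and only if $y/x$ is an $\ell$th root of unity other than $1$. Put
\[
M_P(y)=H_P(y)(P-yI).
\]
The rows of $M_P(y)$ are $e_i^\top(P^\ell-y^\ell I)$. For a deterministic schedule, $H_P(y)$ is square, and its determinant is a monic polynomial of degree $\sum_i(\ell_i-1)$.

Let $D$ be an invertible diagonal matrix, $\rho\ne0$, and $P'=\rho^{-1}D^{-1}PD$. The rows of $H_{P'}(y)$ are nonzero multiples of those of $H_P(\rho y)D$. Hence this \emph{rescaling} preserves regularity. Applied to both $P$ and $Q$, it also preserves the equality $\Phi(P)=\Phi(Q)$. If $Pv=\rho v$ and $D=\operatorname{diag}(v)$, then $P'\one=\one$. In particular, an irreducible nonnegative matrix becomes stochastic when rescaled by its Perron root and vector.

Throughout, $E=S^{-1}\one\one^\top$.

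\begin{proof}[Proof of Proposition \ref{pr:lin}]
A vector in the kernel of $\mathcal C$ is a sequence $g_1,\dots,g_T$ in $\CC^S$ such that $e_i^\top(g_{k+\ell}-P^\ell g_k)=0$ for all indices in \eqref{eq:lin}, where $g_0=0$. The bijective change of variables $u_k=g_{k+1}-Pg_k$ turns these equations into
\begin{equation}\label{eq:u}
\sum_{j=0}^{\ell-1}e_i^\top P^{\ell-1-j}u_{k+j}=0,\qquad (i,\ell)\in\D,\quad0\le k\le T-\ell .
\end{equation}
Let $V_T$ be the space of solutions $(u_0,\dots,u_{T-1})$. If $H_P(y)u_0=0$ with $u_0\ne0$, then $u_k=y^ku_0$ is a nonzero solution. So full column rank implies regularity.

Conversely, let $P$ be regular. For any $T\ge\overline L$, the equations with $k=T-\ell$ express each coordinate of $u_{T-1}$ in terms of the earlier vectors. Thus $\dim V_{\overline L}\le S(\overline L-1)$, and deleting the last vector is an injection $V_{T+1}\to V_T$. This injection must be bijective for some $T=T'$ with $\overline L\le T'\le\overline L+S(\overline L-1)$.

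Deleting the first vector also maps $V_{T'+1}$ into $V_{T'}$. Composing with the inverse of the bijection gives an endomorphism of $V_{T'+1}$. If this space were nonzero, an eigenvector would satisfy $(u_1,\dots,u_{T'})=y(u_0,\dots,u_{T'-1})$ for some $y\in\CC$. Then $u_k=y^ku_0$ with $u_0\ne0$, and \eqref{eq:u} gives $H_P(y)u_0=0$, a contradiction. Hence $V_T=\{0\}$ for all $T\ge T'$.

Finally, if $\Phi(Q)=\Phi(P)$, the powers of $Q$ solve the same system $\mathcal CR=\mathcal B$. So $Q=P$.
\end{proof}

\subsection{Proofs for almost every chain}

\begin{proof}[Proof of Theorem \ref{th:generic}(a)]
By Proposition \ref{pr:lin}, the nonregular matrices are the common zeros of the maximal minors of $\mathcal C$, which are polynomials in $P$. It suffices to find one regular complex matrix with $P\one=\one$. Some minor is then a nonzero polynomial on this complex affine space, and hence on the polytope of stochastic matrices.

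Let $\lambda_k=1/k$ and $P=U\operatorname{diag}(\lambda_1,\dots,\lambda_S)U^{-1}$. This matrix is nonregular if and only if $H_P(y)Uc=0$ for some $y\in\CC$ and $c\ne0$, that is,
\begin{equation}\label{eq:U}
\sum_{k}U_{ik}\,c_k\,h_\ell(\lambda_k,y)=0,\qquad(i,\ell)\in\D .
\end{equation}
We show that the matrices $U\in\CC^{S\times S}$ for which this happens lie in a set of dimension at most $S^2-1$.

Fix the support $\mathcal K$ of $c$ and let $m=|\mathcal K|$. Up to scale, $c$ varies in a set of dimension $m-1$. For fixed $(y,c)$, the equations \eqref{eq:U} are linear in $U$, and different states involve different rows of $U$. They therefore define a subspace of codimension $\sum_i r_i$, where
\[
r_i=\operatorname{rank}\big(h_\ell(\lambda_k,y)\big)_{\ell\in L_i,\;k\in\mathcal K}.
\]

Choose a state $s$ with two gaps $\ell<\ell'$. For $k\ne k'$, the polynomial
\[
h_\ell(\lambda_k,y)h_{\ell'}(\lambda_{k'},y)-h_{\ell'}(\lambda_k,y)h_\ell(\lambda_{k'},y)
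\]
equals $(\lambda_k\lambda_{k'})^{\ell-1}(\lambda_{k'}^{\ell'-\ell}-\lambda_k^{\ell'-\ell})\ne0$ at $y=0$. Let $\mathcal Y$ be the finite set formed by the zeros of these polynomials and of the $h_j(\lambda_k,\cdot)$, $1\le j\le\overline L$, $k\in\mathcal S$.

The pairs $(y,c)$ with $y\notin\mathcal Y$ form a family of dimension $m$. For them, all $r_i\ge1$, and $r_s\ge2$ if $m\ge2$. So $\sum_ir_i\ge S\ge2$ if $m=1$, and $\sum_ir_i\ge S+1$ otherwise. In both cases the codimension is at least $m+1$.

The pairs with $y\in\mathcal Y$ form a family of dimension $m-1$. If $m\ge2$, all $r_i\ge1$, because $h_j(\lambda_k,y)=0$ forces $|y|=\lambda_k$, which holds for at most one $k$. If $\mathcal K=\{k\}$, some $r_i\ge1$, since otherwise $y/\lambda_k$ would be a root of unity other than $1$ whose order divides every gap. In both cases the codimension is at least $m$.

By the theorem on the dimension of fibers, the constructible set of triples $(y,[c],U)$ satisfying \eqref{eq:U} has dimension at most $S^2-1$. So does the Zariski closure of its projection on $U$. Choose $U$ outside this closure, invertible, and with no zero in its first column. Then $P$ is regular, and rescaling by that column gives $P\one=\one$.
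\end{proof}

For part (b), we replace an eigenvalue of $P$ by a zero of $\det H_P$. In the next lemma, conjugates are omitted in the real case.

\begin{lemma}\label{le:swap}
Let the schedule be deterministic. Let $P_*$ be a positive matrix, not necessarily stochastic, with a simple eigenvalue $\lambda_*$ other than its Perron root, and eigenvector $v_*$. Let $y_*$ be a zero of $\det H_{P_*}$ such that $\ker M_{P_*}(y_*)=\CC v_*$. Suppose either that $\lambda_*$ and $y_*$ are both nonreal, or that both are real and $y_*$ is a simple zero. Suppose also that the matrix $Q_*$, obtained by replacing $\lambda_*,\bar\lambda_*$ by $y_*,\bar y_*$ in the spectral decomposition of $P_*$, is positive.

Then for all real $P$ near $P_*$ there are a zero $y(P)$ of $\det H_P$, with $y(P)\to y_*$ as $P\to P_*$, and a positive $Q$ with eigenvalue $y(P)$, such that $\Phi(Q)=\Phi(P)$ and $Q$ has the same Perron root and right Perron vector as $P$.
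\end{lemma}

\begin{proof}
The zero $y=y(P)$ exists by continuity of the roots of a monic polynomial. In the real case it is real, because $y_*$ is simple. Take a unit vector $w\in\ker M_P(y)$, real in the real case. As $P\to P_*$, all limit points of $w$ lie in $\CC v_*$. After multiplying by a scalar, we may assume that $w\to v_*$.

Let $\mathcal E(P)$ be the sum of the generalized eigenspaces of $P$ for the eigenvalues other than those near $\lambda_*,\bar\lambda_*$. It is continuous in $P$, stable under conjugation, and contains the Perron vector. For $P$ near $P_*$, the vectors $w,\bar w$ are a basis of a complement of $\mathcal E(P)$. Define
\[
Q=P\ \text{ on }\mathcal E(P),\qquad Qw=yw,\qquad Q\bar w=\bar y\bar w .
\]
Then $Q$ is real and tends to $Q_*$, so it is positive for $P$ near $P_*$. The powers of $P$ and $Q$ agree on $\mathcal E(P)$. Also $e_i^\top Q^{\ell_i}w=y^{\ell_i}w_i=e_i^\top P^{\ell_i}w$, and likewise for $\bar w$. Hence $\Phi(Q)=\Phi(P)$.
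\end{proof}

\begin{proof}[Proof of Theorem \ref{th:generic}(b)]
It suffices to find a nonempty open set $\mathcal O$ of positive matrices $P$, each admitting a positive $Q\ne P$ with the same Perron root and vector and with $\Phi(Q)=\Phi(P)$. Indeed, the positive stochastic $P'$ with $\rho DP'D^{-1}\in\mathcal O$ form an open set, which is nonempty for a suitable $\rho>0$ and positive diagonal $D$. Rescaling $Q$ shows that no such $P'$ is identified.

In the first two cases we use
\[
v=3^{-1/2}(1,\zeta,\zeta^2,0,\dots,0)^\top,\qquad P_*=E+2\operatorname{Re}(\lambda vv^*),
\]
where $\zeta=e^{2\pi\mathrm i/3}$ and $\lambda=\eta e^{\mathrm i}$, with $\eta>0$ small. The vectors $\one,v,\bar v$ are orthogonal, $P_*$ is positive, and $\lambda$ is a simple eigenvalue with eigenvector $v$. No positive power of $\lambda$ is real.

\smallskip
\emph{Case 1: all gaps are multiples of some $q\ge2$.} For $P$ near $P_*$, let $\lambda(P)$ be the eigenvalue near $\lambda$ and $Z(P)$ its spectral projector. Put
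\[
Q=P+2\operatorname{Re}\{(e^{2\pi\mathrm i/q}-1)\lambda(P)Z(P)\}.
\]
Then $Q\ne P$ and $Q^q=P^q$. For small $\eta$, the matrix $Q$ is positive, and it has the Perron root and vector of $P$.

In the remaining cases, the schedule is deterministic and its gaps have greatest common divisor one.

\smallskip
\emph{Case 2: three states share a gap $m\ge2$.} Label them $1,2,3$ and put $y_*=e^{2\pi\mathrm i/m}\lambda$. This number is not real and is not an eigenvalue of $P_*$. With $\sigma=S^{-1}\one^\top w$, $\alpha=v^*w$ and $\beta=\bar v^*w$, the equation $M_{P_*}(y_*)w=0$ reads
\[
y_*^{\ell_i}w_i=\sigma+\lambda^m\alpha v_i+\bar\lambda^m\beta\bar v_i,\qquad i\in\mathcal S .
\]
It is satisfied by $w=v$. For any solution, dividing by $y_*^{\ell_i}$ and summing gives $S\sigma=\sigma\sum_iy_*^{-\ell_i}$. The last sum tends to infinity as $\eta\to0$, so $\sigma=0$ for small $\eta$. Then $w=\alpha v+(\bar\lambda/\lambda)^m\beta\bar v$, whence $\beta=(\bar\lambda/\lambda)^m\beta$ and $\beta=0$.

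Thus $\ker M_{P_*}(y_*)=\CC v$. Since $P_*-y_*I$ is invertible, $\det H_{P_*}(y_*)=0$. The matrix $Q_*=E+2\operatorname{Re}(y_*vv^*)$ is positive, so Lemma \ref{le:swap} applies. For $P$ near $P_*$, the number $y(P)$ is not an eigenvalue of $P$, and so $Q\ne P$.

\smallskip
\emph{Case 3: no three states share a gap larger than one.} Relabel the states so that $m=\ell_S$ is even if some gap is even, and is the largest gap otherwise.
\begin{itemize}
\item If $m$ is even, put $\omega=-1$. Some state $i<S$ has an odd gap, so $\omega^{\ell_i}\ne1$.
\item If $m$ is odd, put $\omega=e^{2\pi\mathrm i/m}$. Since $S\ge4$, two states $i<S$ have $\ell_i<m$. For both, $\omega^{\ell_i}\ne1$ and $\omega^{2\ell_i}\ne1$.
\end{itemize}

Let $n=S-1\ge3$. For small $x>0$, choose a positive $n\times n$ matrix $B=U\operatorname{diag}(\lambda_k)U^{-1}$ with distinct eigenvalues as follows: $\lambda_1=\omega x$; $\lambda_2=\bar\omega x$ if $m$ is odd; the others are real, of modulus different from $x$. Such a $B$ is obtained by adding to $n^{-1}\one\one^\top$ a small real operator on $\one^\perp$. Define $H_B$ and $M_B$ using the gaps $\ell_1,\dots,\ell_n$. Let
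\[
F=H_B(\lambda_1)U=\big(U_{ik}h_{\ell_i}(\lambda_k,\lambda_1)\big)_{i,k},
\]
and let $F'$ be $F$ with its first column replaced by $H_B(x)Ue_1=\big(U_{i1}h_{\ell_i}(\lambda_1,x)\big)_i$.

The factor multiplying $U_{ik}$ can vanish only in the first column of $F'$, when $\omega^{\ell_i}=1$, or, for odd $m$, in the second columns, when $\omega^{2\ell_i}=1$. By the two items above, the expansions of $\det F$ and $\det F'$ each contain a nonzero monomial in the entries of $U$. Therefore, after replacing $U$ by $VU$, both determinants are nonzero polynomials in $V$. Taking a suitable real $V$ near $I$, we may assume that $F$ and $F'$ are invertible, with $B$ still positive.

The range of $M_B(\lambda_1)=H_B(\lambda_1)(B-\lambda_1I)$ is spanned by the columns $2,\dots,n$ of $F$. It has dimension $n-1$ and does not contain $H_B(x)Ue_1$. So the vectors $c$ with $H_B(x)c$ in this range form a proper subspace of $\CC^n$. Choose a positive $c$ outside it, and set
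\[
P(z,\delta)=\begin{pmatrix}B(z)&c\\ \delta\one^\top&x\end{pmatrix}.
\]
Here $B(z)$ is $B$ with $\lambda_1$ replaced by $\lambda_1+z$. For even $m$ we take $z$ real. For odd $m$ we take $z$ complex, and also replace $\lambda_2$ by $\lambda_2+\bar z$.

At $P_0=P(0,0)$, the first $n$ rows of $M_{P_0}(\lambda_1)$ are $[\,M_B(\lambda_1),\ H_B(x)c\,]$, and they have rank $n=S-1$. The number $\lambda_1$ is a simple eigenvalue of $P_0$. Since $F$ is invertible, it is also a simple zero of
\[
\det H_{P_0}(y)=h_m(x,y)\det H_B(y).
\]
Near $P_0$, this eigenvalue and this zero continue as smooth functions $\lambda(P)$ and $y(P)$, both real if $m$ is even. At $P(z,0)$ we have $\lambda(P)-y(P)=z$. By the implicit function theorem, for small $\delta>0$ there is a locally unique $z(\delta)$, tending to $0$ with $\delta$, at which the difference vanishes.

Fix a small $\delta>0$ and now let $P_*=P(z(\delta),\delta)$. This matrix is positive, and $\lambda_*=\lambda(P_*)$ equals $y_*=y(P_*)$. The matrix $M_{P_*}(y_*)$ still has rank at least $S-1$, and it annihilates the eigenvector $v_*$. So Lemma \ref{le:swap} applies, with $Q_*=P_*$. The matrices $P$ near $P_*$ with $y(P)\ne\lambda(P)$ form an open set. It is nonempty, as it contains $P(z,\delta)$ for $z\ne z(\delta)$ near $z(\delta)$. On this set $y(P)$ is not an eigenvalue of $P$, and so $Q\ne P$.
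\end{proof}

\begin{proof}[Proof of Theorem \ref{th:zeros}]
It suffices to find one regular complex matrix supported on $\mathcal G$. By Proposition \ref{pr:lin}, there is then one with positive entries on all edges. Rescaling makes it stochastic, and the same proposition gives the conclusion.

Choose one gap $\ell_i\in L_i$ for each state, and let $H^0_P$ be the corresponding square submatrix of $H_P$. Let $D=\operatorname{diag}(x_1,\dots,x_S)$, where the $x_i$ are positive and algebraically independent. The zeros of $\det H_D^0(y)=\prod_ih_{\ell_i}(x_i,y)$ are the numbers $\omega x_i$ with $\omega^{\ell_i}=1$, $\omega\ne1$, and they are simple.

On a small ball around $D$, among complex matrices supported on $\mathcal G$, all zeros of $\det H^0_P$ are therefore holomorphic functions $y_{i,\omega}(P)$. The kernel of $H^0_P(y_{i,\omega}(P))$ is spanned by a holomorphic vector $v_{i,\omega}(P)$, a column of the adjugate. In this ball, $P$ is regular if and only if all the vectors
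\[
\psi_{i,\omega}(P)=H_P(y_{i,\omega}(P))\,v_{i,\omega}(P)
\]
are nonzero. There are finitely many of them, so it suffices to show that none vanishes identically.

Fix $(i,\omega)$. Let $\mathcal J$ be the set of states having a gap $\ell$ with $\omega^\ell\ne1$. It is nonempty by the gcd condition. If $i\in\mathcal J$, then $\psi_{i,\omega}(D)\ne0$, since $v_{i,\omega}(D)$ is a multiple of $e_i$.

Otherwise, take a shortest path in $\mathcal G$ from $\mathcal J$ to $i$. Only its first vertex $j$ lies in $\mathcal J$. Let $P$ be $D$ plus a small positive multiple of the adjacency matrix of this path. It is triangular after reordering the states, so $y=y_{i,\omega}(P)$ equals $\omega x_i$ and is not an eigenvalue of $P$. It is enough to show that $M_P(y)w=0$ implies $w=0$.

Let $u$ be the eigenvector of $P$ for $x_i$, with $u_i=1$. Its support is exactly the path. The entry $(k,\ell)$ of $M_P(y)u$ is $(x_i^\ell-y^\ell)u_k$, which is zero for $k\ne j$. So $\xi=w-w_iu$ satisfies all the equations at the states $k\ne j$, and $\xi_i=0$. The equation $(k,\ell_k)$ involves only $\xi_k$ and the coordinates later on the path. For $k\ne i$, the coefficient of $\xi_k$ is $x_k^{\ell_k}-y^{\ell_k}\ne0$. Hence $\xi_k=0$ off the path and, going backwards from $i$, at every vertex of the path except possibly $j$.

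Thus $w=\alpha u+\beta e_j$. Since $Pe_j=x_je_j$, the equations at $j$ are
\[
\alpha u_j(x_i^\ell-y^\ell)+\beta(x_j^\ell-y^\ell)=0,\qquad\ell\in L_j .
\]
Take $\ell\ne\ell'$ in $L_j$ with $\omega^\ell\ne1$. The determinant of these two equations in $(\alpha u_j,\beta)$ is a polynomial in $x_i,x_j$ with algebraic coefficients. It contains the monomial $(1-\omega^\ell)x_i^\ell x_j^{\ell'}$, so it is nonzero. Hence $w=0$.
\end{proof}

\subsection{Proofs for every chain}\label{app:all}

Define partitions $\Pi_k$ of $\{0,\dots,k\}$ recursively, starting from $\Pi_0=\{\{0\}\}$. Say that type $a$ \emph{reaches} a class $C\in\Pi_{k-1}$ from $k$ if $k-\ell\in C$ for some $\ell\in\LL_a$. To form $\Pi_k$, merge the new point $k$ with all the classes that every type reaches from $k$, and keep the other classes unchanged. Put
\[
\Gamma_a'=\{0\}\cup\{t\ge1:\ \text{type $a$ reaches from $t$ the class of $0$ in }\Pi_{t-1}\}.
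\]
We prove Theorem \ref{th:all} with $\Gamma'_a$ in place of $\Gamma_a$, and then show that these sets are equal.

\begin{lemma}\label{le:bound}
Let $P$ be stochastic on a typed state space, and let $t\in\Gamma_a'$. Let $R_0,\dots,R_t$ be any real $S\times S$ matrices such that $\|e_i^\top(R_{k+\ell}-P^\ell R_k)\|\le\delta$ whenever $(i,\ell)\in\D$ and $0\le k\le t-\ell$. Then $\|e_i^\top(R_t-P^tR_0)\|\le t\delta$ for all $i$ of type $a$.
\end{lemma}

\begin{proof}
Put $\phi_{k,j}=P^{k-j}R_j$ for $j\le k\le t$. We show by induction on $k$ that
\begin{equation}\label{eq:diam}
\|\phi_{k,j}-\phi_{k,j'}\|\le(|C|-1)\delta\qquad\text{for } j,j'\in C,\quad C\in\Pi_k .
\end{equation}
This is trivial for $k=0$. For $j<k$ we have $\phi_{k,j}=P\phi_{k-1,j}$, and $\|P\|=1$. So the induction hypothesis gives the inequality in \eqref{eq:diam} for the classes of $\Pi_{k-1}$.

Suppose that the type of $i$ reaches $C\in\Pi_{k-1}$ from $k$, with gap $\ell$. By assumption, $\|e_i^\top(\phi_{k,k}-\phi_{k,k-\ell})\|\le\delta$. Therefore
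\begin{equation}\label{eq:reach}
\|e_i^\top(\phi_{k,k}-\phi_{k,j})\|\le|C|\delta,\qquad j\in C .
\end{equation}
If $C$ is merged with $k$, this holds for every row, so $\|\phi_{k,k}-\phi_{k,j}\|\le|C|\delta$. For points in two distinct merged classes $C$ and $C'$, the triangle inequality gives the bound $(|C|+|C'|)\delta$. The new class also contains $k$, so \eqref{eq:diam} follows.

For $t\ge1$, apply \eqref{eq:reach} with $k=t$ and $j=0$, noting that $|C|\le t$. The case $t=0$ is trivial.
\end{proof}

The next lemma turns real matrices into stochastic ones.

\begin{lemma}\label{le:embed}
Let $W_0,W_1$ be real $n\times n$ matrices whose indices have types. On any typed state space with at least $2n$ states of each type, there are positive stochastic $P_0,P_1$ with the following property. For all $a$ and $\ell\ge1$, the rows of type $a$ of $P_1^\ell-P_0^\ell$ all vanish if and only if those of $W_1^\ell-W_0^\ell$ do. Moreover, $P_\nu$ is nonsingular if $W_\nu$ is.
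\end{lemma}

\begin{proof}
Assign to each index $i$ two states $i^+,i^-$ of its type, all these states being distinct. Let $V$ have columns $(e_{i^+}-e_{i^-})/\sqrt2$, which are orthonormal and orthogonal to $\one$. For small $\eta>0$, the matrices
\[
P_\nu=E+\eta(I-E-VV^\top)+\eta VW_\nu V^\top,\qquad\nu=0,1,
\]
are positive and stochastic. The three terms act on mutually orthogonal subspaces that span $\mathbb R^S$. This gives the claim on nonsingularity, and
\[
P_1^\ell-P_0^\ell=\eta^\ell V(W_1^\ell-W_0^\ell)V^\top .
\]
The rows $i^\pm$ of this matrix are $\pm2^{-1/2}\eta^\ell e_i^\top(W_1^\ell-W_0^\ell)V^\top$, and the other rows are zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:all}]
\emph{Step 1: the bound in (a) holds for $t\in\Gamma_a'$.} Apply Lemma \ref{le:bound} with $R_k=Q^k$ and $\delta=d(P,Q)$.

\smallskip
\emph{Step 2: the conclusion of (b) holds for $t\notin\Gamma_a'$.} For $0\le k\le t$, let $\mathcal F_k$ consist of the constant function $1$ on $\{0,\dots,k\}$ and the indicators of the classes of $\Pi_k$ that do not contain $k$. It is a basis of the functions that are constant on each class of $\Pi_k$. Our indices are the pairs $(k,f)$ with $f\in\mathcal F_k$, and we call $k$ the level.

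Give each index a type $b$ such that
\begin{equation}\label{eq:type}
f(k)=f(k-\ell)\qquad\text{for all }\ell\in\LL_b\text{ with }\ell\le k .
\end{equation}
For the constant function any type will do. For the indicator of $C$, take a type that does not reach $C$ from $k$. One exists because $C$ was not merged with $k$. Since $t\notin\Gamma_a'$, type $a$ does not reach from $t$ the class of $0$ in $\Pi_{t-1}$. So the indicator $f_0$ of this class lies in $\mathcal F_t$, and we give $(t,f_0)$ the type $a$.

Classes only merge as $k$ grows. Hence, for $k\ge1$, the restriction of $f\in\mathcal F_k$ to $\{0,\dots,k-1\}$ can be written as
\[
\sum_{f'\in\mathcal F_{k-1}}B_{(k,f),(k-1,f')}\,f' .
\]
This defines a square matrix $B$, whose other entries are zero. For $j\le k\le t$, let $\gamma_{k,j}$ be the vector with entry $f(j)$ at $(k,f)$ and zeros at the other levels. Put $\gamma_{k,j}=0$ for $k>t$. By construction, $B\gamma_{k,j}=\gamma_{k+1,j}$.

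Let $G$ have columns $\gamma_{0,0},\dots,\gamma_{t,t}$. Let $J$ be the shift on $\mathbb R^{\{0,\dots,t\}}$, with $Je_j=e_{j+1}$ for $j<t$ and $Je_t=0$, and give its indices arbitrary types. Set
\[
W_0=\begin{pmatrix}B&0\\0&J\end{pmatrix},\qquad W_1=\begin{pmatrix}B&GJ-BG\\0&J\end{pmatrix}.
\]
By telescoping, the upper right block of $W_1^\ell-W_0^\ell$ is $GJ^\ell-B^\ell G$, and the other blocks vanish. Column $j$ of this block is $\gamma_{j+\ell,j+\ell}-\gamma_{j+\ell,j}$. So row $(k,f)$ is zero if $k<\ell$, and otherwise its only possible nonzero entry is $f(k)-f(k-\ell)$.

By \eqref{eq:type}, the rows of type $b$ vanish for all $\ell\in\LL_b$. For $\ell=t$, row $(t,f_0)$ contains the entry $f_0(t)-f_0(0)=-1$. The matrices have size at most $(t+1)(t+2)/2+(t+1)=(t+1)(t+4)/2$, and Lemma \ref{le:embed} completes the step.

\smallskip
\emph{Step 3: $\Gamma_a\subset\Gamma_a'$.} By Steps 1 and 2, $t\in\Gamma_a'$ if and only if, on every typed state space, $d(P,Q)=0$ forces the rows of type $a$ of $P^t$ and $Q^t$ to agree. In particular, $\Gamma_a'\supset\LL_a\cup\{0\}$. Let $u\in\Gamma'_a$ and $v,w\in\bigcap_b\Gamma_b'$, with $w\le\min(u,v)$. If $d(P,Q)=0$ and $i$ has type $a$, then
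\[
e_i^\top Q^{u+v-w}=e_i^\top P^uQ^{v-w}=e_i^\top P^{u-w}Q^wQ^{v-w}=e_i^\top P^{u-w}P^v .
\]
So the family $(\Gamma_a')$ satisfies \eqref{eq:rule}, and it contains the smallest such family.

\smallskip
\emph{Step 4: $\Gamma_a'\subset\Gamma_a$.} We first prove a claim about walks. Let $x\ge1$, and suppose that a walk on the integers goes from $0$ to $x$ within $[0,x]$. Suppose that its first step has length in $\Gamma_a$ and that its other steps have lengths in $\Gamma$. We claim that $x\in\Gamma_a$.

Take such a walk with the fewest steps. It has no step of length zero. Note that \eqref{eq:rule} also holds with $\Gamma$ in place of $\Gamma_a$. Two consecutive steps in the same direction could be merged, by \eqref{eq:rule} with $w=0$, so the directions alternate. The first and last steps go up.

Suppose that there is more than one step, and hence at least three. As the walk stays in $[0,x]$, the second step is no longer than the first, and the last but one is no longer than the last. So the smallest length $w$ is attained by a step that is neither the first nor the last. Let $u$ and $v$ be the lengths of the steps just before and after it. By \eqref{eq:rule}, these three steps can be replaced by a single step of length $u+v-w$, contrary to minimality. The walk therefore has one step, which proves the claim.

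We now show by induction on $k$ that any two points in a class of $\Pi_k$ are joined, within the class, by a walk with step lengths in $\Gamma$. Suppose that type $a$ reaches $C\in\Pi_{k-1}$ from $k$. Go from $k$ to a point $k-\ell\in C$ with $\ell\in\LL_a$, and then within $C$ to $\min C$. After the reflection $j\mapsto k-j$, the claim gives
\begin{equation}\label{eq:min}
k-\min C\in\Gamma_a .
\end{equation}
If $C$ is merged with $k$, this holds for all types. Then $k$ is joined to $\min C$ by a step with length in $\Gamma$, which completes the induction. Applying \eqref{eq:min} to the class of $0$ gives $\Gamma_a'\subset\Gamma_a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nonsing}]
(i)$\Rightarrow$(ii). Taking $q$ larger than all gaps shows that the sets $\LL_a$ have a common element. So $\Gamma$ is a nonzero additive monoid, and it contains all large multiples of $g=\gcd\Gamma$. Suppose that $g\ge2$. By (i), some nonzero residue class modulo $g$ meets every $\LL_a$. Since $\LL_a+\Gamma\subset\Gamma_a$, all large members of this class lie in every $\Gamma_a$, and hence in $\Gamma$. This contradicts the definition of $g$. Thus $g=1$, and (ii) follows.

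(ii)$\Rightarrow$(iii). Let $R_0=I,R_1,\dots,R_{m+1}$ satisfy the hypothesis of Lemma \ref{le:bound} with $t=m+1$. Apply the lemma, for every type, to this sequence and to the shifted sequence $R_1,\dots,R_{m+1}$. This gives
\begin{equation}\label{eq:one}
\|P^m(R_1-P)\|\le\|R_{m+1}-P^{m+1}\|+\|R_{m+1}-P^mR_1\|\le(2m+1)\delta .
\end{equation}
Taking $R_k=Q^k$ and $\delta=d(P,Q)$ yields the stated inequality, and hence (iii).

(iii)$\Rightarrow$(i). Suppose that (i) fails for $q$. Give each $k\in\{1,\dots,q-1\}$ a type $a$ such that no element of $\LL_a$ is congruent to $k$ modulo $q$. A vector in $\mathbb R^{\mathbb Z/q\mathbb Z}$ with zero sum is determined by its coordinates $1,\dots,q-1$. In these coordinates, let $B$ be the matrix of the cyclic shift $e_k\mapsto e_{k+1}$ on the zero-sum subspace, and let $c$ represent $e_1-e_0$. The matrices
\[
W_0=\begin{pmatrix}B&0\\0&1\end{pmatrix},\qquad W_1=\begin{pmatrix}B&c\\0&1\end{pmatrix}
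\]
are distinct and nonsingular. Give their last index any type. The upper right block of $W_1^\ell-W_0^\ell$ is $\sum_{j<\ell}B^jc$, which represents $e_\ell-e_0$, and the other blocks vanish. Coordinate $k$ of this vector is zero unless $\ell\equiv k$ modulo $q$. So it is zero for all gaps $\ell$ of the type of $k$. Lemma \ref{le:embed} now gives two distinct nonsingular stochastic matrices with the same observable rows.
\end{proof}

\subsection{Proofs for the estimator}

\begin{proof}[Proof of Theorem \ref{th:est}]
For any stochastic $R_k$ we have $\|(\widehat A_{i\ell}-A_{i\ell})R_k\|\le\varepsilon$. So the criterion in (S2) is at most $\varepsilon$ at $R_k=P^k$, and hence also at the minimizer. Using the same inequality again, with $\widehat R_0=I$,
\[
\|e_i^\top(\widehat R_{k+\ell}-P^\ell\widehat R_k)\|\le2\varepsilon,\qquad(i,\ell)\in\D,\quad0\le k\le T-\ell .
\]
Part (c) follows from Lemma \ref{le:bound}, and part (b) from \eqref{eq:one}, with $\delta=2\varepsilon$. If $R$ is the stack of the true powers, the display also says that $\|\mathcal C(\widehat R-R)\|\le2\varepsilon$. Multiplying by the first $S$ rows of $(\mathcal C^\top\mathcal C)^{-1}\mathcal C^\top$ gives (a).
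\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $t\notin\Gamma_a$, the two chains of Theorem \ref{th:all}(b) give data with the same law. The risk is then at least $\|e_i^\top(P^t-Q^t)\|/2$ for every $n$.

Let $t\in\Gamma_a$, and use empirical distributions in (S1). By the Cauchy--Schwarz inequality, $\mathbb E\|\widehat A_{i\ell}-A_{i\ell}\|\le\sqrt{S/n}$. Changing one observation changes this norm by at most $2/n$. By the bounded differences inequality, the centered norm is sub-Gaussian with variance factor $1/n$. Hence
\[
\mathbb E\varepsilon\le\sqrt{S/n}+\sqrt{2\log(S\overline L)/n},
\]
and Theorem \ref{th:est}(c) gives the upper bound.

For the lower bound, fix a state $i$ of type $a$. Make all the other states absorbing, and let $i$ jump to them according to a distribution $\mu$. Row $i$ of every positive power of $P$ is then $\mu$, and the data amount to $n|L_i|$ independent draws from $\mu$. The minimax $\ell_1$ risk for a distribution on $k\ge2$ points, from $n'\ge k$ draws, is at least a universal constant times $\sqrt{k/n'}$; see, e.g., \cite{HJW}. Take $k=S-1$ and $n'=n|L_i|$.
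\end{proof}

\end{document}
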